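# A Sharp Depth Threshold for Regular Spurious Local Minima of Circularly Padded Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how deep a convolutional network must be before limited receptive fields stop creating spurious local minima. The networks have one output, act on $n\times n$ images, and consist of $L$ residual blocks with two convolutional layers each. The activation is ReLU or is analytic and non-polynomial, and the loss is squared or cross-entropy loss. We call a parameter *regular* if all translates of the final feature maps of the $N$ samples are distinct, and if every hidden layer is rich enough to prescribe the value and derivative of its block on the patches it receives. Fully connected networks have no regular spurious local minima.

For circular padding, we prove that a convolutional network has none, on any dataset, once $L\ge 1+\frac n2\log_2(Nn^2)$. Conversely, suppose $\log(cn)\ll\log N\ll n$, where $c$ is the number of channels between blocks. At every depth from $n/2$ to $(\frac12-o(1))\,n\log_2N$, we construct a dataset with a regular spurious local minimum for all sufficiently wide hidden layers. The threshold is therefore about $\log_2N$ times the depth $n/2$ that suffices to fit any distinct images. The upper bound has an analogue for zero padding.

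## 1 Introduction

Convolutional neural networks (CNNs) have spurious local minima, but so do fully connected networks. To understand the role of convolution, one has to know which minima it causes and what removes them.

This question was raised in *Spurious Local Minima Provably Exist for Deep Convolutional Neural Networks* (Anonymous). That paper identifies a difficulty specific to CNNs: distinct images can look identical inside a receptive field. It assumes that the final feature maps of the samples are distinct. It then seeks a *data split*, meaning a location at which the residuals of some group of identical-looking samples do not cancel. A split yields a descent direction at another parameter with the same loss.

A split at one location need not exist. Take four images that differ only in two distant pixels, give them XOR labels, and let the network copy its input and predict zero. The feature maps are distinct, but the residuals cancel in every group at every location. Distinguishing the samples requires several locations, and hence several layers. We determine how many layers are needed, and show that this number governs the loss landscape.

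To separate the effect of convolution from that of collapsed features and of dead or duplicated neurons, we work with the regular parameters described in the abstract. At such parameters, every local minimum of a fully connected network is global. The same holds for a CNN whose input patches are all distinct. Patches do repeat, however, in images with uniform backgrounds or few pixel values. For networks with one output, we prove the following.

1. **Depth removes regular spurious local minima on every dataset** (Theorem 1). Depth $1+\frac n2\log_2(Nn^2)$ suffices for circular padding, and depth $n(2+\log_2N)$ suffices for zero padding.
2. **Hidden width does not remove them** (Theorem 2). For circular padding and smaller depths, we construct regular local minima that predict zero on every sample, although the network can fit the data. They remain local minima when each block may be replaced by any nearby $C^2$ function.
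3. **The two bounds match** (Theorem 3). For circular padding and $\log(cn)\ll\log N\ll n$, the threshold is $(\frac12+o(1))\,n\log_2N$.
4. **Distinct features are needed** (Theorem 4). Without them, for analytic activations and circular padding, four images give a spurious local minimum at every depth $L\ge4$ and every $c$.

For the upper bound, we move to a nearby parameter with the same loss, at which part of the gradient follows a chosen walk across the image. Each crossing of the image halves the set of samples that the walk cannot distinguish. For the lower bound, the network shifts the image at the largest possible speed, so a walk needs a full lap to pass from one relevant pixel to another. We then add samples that impose a quadratic cost on the perturbations needed to combine several walks.

Section 2 defines the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 gives the example with collapsed features. Proofs omitted from the text are in Appendix A.

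### 1.1 Related Work

Yun et al. (2019) and He et al. (2020) constructed spurious local minima of fully connected ReLU networks by making the network affine on the data. Anonymous considers constructions of this kind for CNNs. We take the data split problem and the distinct-features assumption from that paper, but use none of its results. Du et al. (2018) and Kohn et al. (2022) found spurious local minima for one-filter CNNs and for single-channel linear CNNs. In comparison, our minima occur with arbitrarily wide nonlinear hidden layers.

Nguyen & Hein (2018) and Nguyen et al. (2019) proved that wide CNNs have benign landscapes, assuming that different samples have different input patches. Du et al. (2019) analyzed training near a random initialization. Theorem 1 allows repeated patches and applies to every regular local minimum.

The closest positive results concern fully connected residual networks with wide blocks (Lu et al., 2020; Barboni et al., 2022). Barboni et al. show, in a continuous-depth model, that critical points are global when the blocks can interpolate values at distinct points. Our Assumption 2 is the corresponding condition on values and derivatives. Li et al. (2022) proved universal approximation for circularly padded residual CNNs, which concerns expressivity rather than local minima.

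Several of our tools are known. Applying first-order conditions after a loss-preserving perturbation goes back at least to Kawaguchi (2016) and Laurent & von Brecht (2018). The halving argument is standard for witness sets (Kushilevitz et al., 1996). Lemma 1 combines a classical argument on ridge functions (Pinkus, 1999) with the dimension count of Sontag (2002) and Amir et al. (2023). The lower bound was suggested by rigid trajectories of control systems (Bryant & Hsu, 1993).

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$, and $e_1,\dots,e_c$ for the standard basis of $\mathbb R^c$. The set of locations is $G=\mathbb Z_n^2$ for circular padding and $G=[n]^2$ for zero padding. The first coordinate of a location is its column, and distances are $\ell^\infty$ distances.

A feature map is a function $h:G\to\mathbb R^c$, extended by zero in the case of zero padding. Its patch at $p$ is
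$$h[p]=(h(p+q))_{q\in\{-1,0,1\}^2}\in\mathbb R^{9c}.$$

### 2.2 Convolutional Neural Networks

Block $l\in[L]$ consists of a $3\times3$ convolution with $m$ hidden channels, an activation $\sigma$, a $1\times1$ convolution and a skip connection:
$$h^l(p)=f_l(h^{l-1}[p]),\qquad f_l(z)=z_{\rm centre}+V_l\,\sigma(W_lz+b_l).\tag{1}$$
Here $W_l\in\mathbb R^{m\times9c}$, $b_l\in\mathbb R^m$ and $V_l\in\mathbb R^{c\times m}$. Throughout, $\sigma$ is ReLU or is real analytic and not a polynomial. The proofs also apply without the skip connection.

The input is $h^0=x$, with zero channels appended if it has fewer than $c$. The output is
$$\hat y=\beta+\sum_{p\in G}\langle a(p),h^L(p)\rangle .$$
The parameter $\theta$ collects all $V_l,W_l,b_l$ together with $a$ and $\beta$.

For samples $(x_i,y_i)$ with $y_i=\pm1$, the empirical risk is $R(\theta)=\frac1N\sum_i\ell(\hat y_i,y_i)$, where $\ell=(\hat y-y)^2$ or $\ell=\log(1+e^{-y\hat y})$. A local minimum $\theta$ is *spurious* if $R(\theta)>\inf R$. We write $u_i=\partial_{\hat y}\ell(\hat y_i,y_i)$.

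For $|\hat y|\le1$, both losses satisfy
$$\ell(\hat y,y)\ge\ell_0-\kappa y\hat y+\hat y^2/10,\tag{2}$$
where $(\ell_0,\kappa)=(1,2)$ and $(\log2,\frac12)$ respectively. For cross-entropy, use $\ell=\log2-y\hat y/2+\log\cosh(\hat y/2)$ and $\log\cosh t\ge t^2/2-t^4/12$.

### 2.3 Regular Parameters

**Assumption 1.** For zero padding, the $N$ feature maps $h_i^L$ are distinct. For circular padding, their $Nn^2$ translates $h_i^L(p+\cdot)$ are distinct.

The first version is the assumption of Anonymous. If the blocks are invertible, as in Behrmann et al. (2019), Assumption 1 is a condition on the inputs alone.

We call $(W,b)$ *full* on a finite set $Z\subset\mathbb R^{9c}$ if $z\mapsto\sigma(Wz+b)$ is smooth near $Z$, and if the values and first derivatives of $z\mapsto V\sigma(Wz+b)$ on $Z$ can be prescribed arbitrarily by choosing $V$. Let
$$Z_l=\{h_i^{l-1}[p]: i\in[N],\ p\in G\},$$
so that a repeated patch is counted once.

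**Assumption 2.** For every $l$, $(W_l,b_l)$ is full on $Z_l$.

A parameter is *regular* if it satisfies both assumptions. The next lemma shows that Assumption 2 is a width condition.

**Lemma 1.** *Let $m\ge K(9c+1)^2$.*

*(a) For every set $Z$ of at most $K$ points, some $(W,b)$ is full on $Z$ and allows the values and first derivatives to be prescribed with zero second derivatives on $Z$. If $\sigma$ is analytic, almost every $(W,b)$ has this property, and the second derivatives can also be prescribed arbitrarily.*

*(b) If $\sigma$ is analytic, almost every $(W,b)$ is full on all sets of at most $K$ points simultaneously.*

Put $m_0=Nn^2(9c+1)^2$. At this width, fitting distinct images takes depth at most $n/2$.

**Lemma 2.** *Use circular padding and let $m\ge m_0$. If any two training images differ at a location within distance $L$ of $0$, then $\inf R=0$.*

## 3 Absence of Spurious Local Minima at Large Depth

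### 3.1 Data Split

Since weights are shared, the objects to be split are pairs $(i,p)$ of a sample and a location. We examine each pair along a walk that descends through the layers.

A *test* is a sequence $(q_l,z_l)_{l\in[L]}$ with $q_l\in\mathbb Z^2$ and $z_l\in Z_l$, such that $q_L=0$ and $q_{l-1}-q_l\in\{-1,0,1\}^2$. A pair $(i,p)$ *passes* the test if
$$p+q_l\in G\quad\text{and}\quad h_i^{l-1}[p+q_l]=z_l\qquad\text{for all }l\in[L].$$
A test *splits* a set of pairs if exactly one member of the set passes it. Define
$$L_0=\begin{cases}1+\lfloor n/2\rfloor\,\lfloor\log_2(Nn^2)\rfloor&\text{for circular padding,}\\[2pt] 1+(n-1)(2+\lfloor\log_2N\rfloor)&\text{for zero padding.}\end{cases}$$

**Lemma 3.** *Under Assumption 1, if $L\ge L_0$, then every nonempty set of pairs is split by some test.*

### 3.2 Construction and Perturbation of θ′

Changing the derivatives of the blocks on the sets $Z_l$, while keeping their values, gives a parameter $\theta'$ with the same loss as $\theta$. An arbitrarily small change of this kind can encode any test in the gradient at $\theta'$.

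**Lemma 4.** *Let $\theta$ be a local minimum satisfying Assumption 2. If every nonempty set of pairs is split by some test, then $u_i=0$ for all $i$.*

Both losses are convex in $\hat y$, so Lemmas 3 and 4 give the following theorem.

**Theorem 1.** *For either padding, any training set and any $c$ and $m$, if $L\ge L_0$ then every regular local minimum is global.*

For squared loss such a minimum has zero risk. For cross-entropy $u_i$ never vanishes, so there are no regular local minima at these depths.

**Remark 1.** If all $Nn^2$ input patches are distinct, the test that copies the patches of one pair is passed by that pair only. By Lemma 4, every local minimum satisfying Assumption 2 is then global, at every depth. This covers fully connected networks on distinct inputs, which are the case $n=1$. The minima constructed below are thus caused by limited receptive fields.

## 4 Spurious Local Minima

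In this section the padding is circular, and the integers $k,n,L$ satisfy
$$k\ge3,\qquad n\ge6k+25,\qquad \lfloor n/2\rfloor\le L\le\tfrac12(k-1)(n-3k).\tag{3}$$

We use coordinates that move diagonally by one pixel per block. Put $g^l(p)=h^l(p+(l,l))$ and $Q=\{0,1,2\}^2$, and call $g\langle p\rangle=(g(p+q))_{q\in Q}$ the *window* at $p$. Indexing patches by $Q$ and shifting the index of $a$, the network becomes
$$g^0=x,\qquad g^l(p)=f_l(g^{l-1}\langle p\rangle),\qquad \hat y=\beta+\sum_p\langle a(p),g^L(p)\rangle .$$
The entry $z(0)$ of a window $z$ is its *corner*.

### 4.1 Construction of the Dataset and of θ\*

A *symbol* is a pair $(l,t)\in[L]\times[c]$. We identify the symbols with distinct nonzero multiples of $e_1$, so they are gray levels. A *mark* is a pixel that carries a symbol, and all other pixels are zero. Put $P_j=(9+3j,-3j)$ for $j\in[k+1]$.

The dataset consists of all images with the following marks.

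- **Bits.** Each of $P_1,\dots,P_k$ is either blank or carries the symbol $(1,1)$.
- **Anchor.** The location $P_{k+1}$ always carries the symbol $(1,1)$.
- **Probe.** There may be one mark, with any symbol, at location $(0,1)$ or $(1,0)$.
- **Target.** There may be one mark, with any symbol, at a location $(2,2)+q$ with $q\in Q\setminus\{0\}$.

If a probe and a target are both present, we require their distance to be at least $3$. The label is $(-1)^{\nu}$, where $\nu$ is the number of marked bits. The number of samples satisfies
$$N\le(1+2Lc)(1+8Lc)\,2^k\le27L^2c^2\,2^k .$$
Any two marks of an image are at distance at least $3$. Hence the set $Z$ of windows that occur consists of the blank window and the windows with exactly one mark.

Let $m\ge m_0$. By Lemma 1(a), we can choose blocks that are full on $Z$ and satisfy, for all $z\in Z$,
$$f_l^*(z)=z(0),\qquad D^2f_l^*(z)=0,$$
$$Df_l^*(z)\,v=\begin{cases}v(0)+v_t(2,2)\,e_1&\text{if }z\text{ contains the symbol }(l,t)\text{ for some }t,\\ v(0)&\text{otherwise.}\end{cases}\tag{4}$$
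Here $v_t(2,2)$ is channel $t$ of the entry of $v$ at $(2,2)$. Set $a^*(0)=e_1$, $a^*(p)=0$ for $p\ne0$, and $\beta^*=0$. This defines $\theta^*$.

**Lemma 5.** *The parameter $\theta^*$ is regular, and its output is zero on every sample.*

### 4.2 Perturbation of θ\*

Fix closed balls around the points of $Z$ on which all $f_l^*$ are smooth. We consider any readout $(a,\beta)$ near $(a^*,\beta^*)$ and any maps $f_l$ near $f_l^*$ in the $C^2$ norm on these balls. This includes all parameters near $\theta^*$.

Part of such a perturbation only renames the pixel values, and we separate that part first. For $\omega$ a symbol or zero, let $z_\omega$ be the window with corner $\omega$ and all other entries zero. Define
$$\varphi_0(\omega)=\omega,\qquad\varphi_l(\omega)=f_l(\varphi_{l-1}(z_\omega)),$$
where $\varphi_{l-1}$ acts entrywise. For $z\in Z$, put
$$d_l(z)=f_l(\varphi_{l-1}(z))-\varphi_l(z(0)),\qquad J_l(z)=Df_l(\varphi_{l-1}(z)).$$
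The *defect* $d_l(z)$ measures how much a mark leaks into a neighboring blank pixel. It vanishes if $z$ is blank or has its mark at the corner. Let
$$\rho=\max_{l<L,\ z\in Z}\|d_l(z)\|_\infty .$$

As the perturbation tends to zero, $\varphi_l(\omega)\to\omega$, $\rho\to0$ and $J_l(z)\to Df_l^*(z)$. We write $o(\rho^j)$ for a quantity bounded by $\rho^j$ times a factor that tends to zero uniformly with the size of the perturbation.

For a training image $x$, define $r^0=0$ and
$$r^l(p)=d_l(x\langle p\rangle)+J_l(x\langle p\rangle)\,r^{l-1}\langle p\rangle .\tag{5}$$

**Lemma 6.** *For every training image,*
$$\hat y=\beta+\sum_p\big\langle a(p),\,\varphi_L(x(p))+r^L(p)\big\rangle+o(\rho^2).\tag{6}$$

No walk through $L$ layers meets all $k$ bits. The main terms of (6) are therefore uncorrelated with the labels.

**Lemma 7.** $\sum_iy_i\hat y_i=o(\rho^2)$.

On the other hand, the probe with symbol $(j+1,t)$ reports channel $t$ of the defects that the target has produced up to layer $j$. Every defect that enters $\rho$ thus shows up in the outputs.

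**Lemma 8.** *For all sufficiently small perturbations, $\max_i|\hat y_i|\ge\rho/9$.*

### 4.3 Main Results and Discussion

**Theorem 2.** *Use circular padding, assume (3), and let $c\ge1$. There is a dataset of $N\le27L^2c^22^k$ grayscale images such that, for every $m\ge m_0$, the network has a regular local minimum $\theta^*$ with*
$$R(\theta^*)=\ell_0>0=\inf R .$$
*It remains a local minimum when the blocks range over all maps that are $C^2$-close to them near the training patches.*

*Proof.* Lemma 5 gives regularity and $R(\theta^*)=\ell_0$. Lemma 2 gives $\inf R=0$, since the images are distinct and $L\ge\lfloor n/2\rfloor$. By (2) and Lemmas 7 and 8, every sufficiently small perturbation satisfies
$$N(R-\ell_0)\ \ge\ -\kappa\sum_iy_i\hat y_i+\frac1{10}\sum_i\hat y_i^2\ \ge\ \frac{\rho^2}{810}-o(\rho^2)\ \ge\ 0.\qquad\square$$

Fix the activation and the loss, and use circular padding. Let $L^*(n,N,c)$ be the least depth from which on no regular local minimum is spurious, for every $m$ and every dataset of at most $N$ images.

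**Theorem 3.** *If $n,N\to\infty$ with $\log(cn)=o(\log N)$ and $\log N=o(n)$, then*
$$L^*(n,N,c)=\big(\tfrac12+o(1)\big)\,n\log_2N .$$
*If $n$ is sufficiently large and $(cn)^5\le N\le2^{n/7}$, then $L^*(n,N,c)=\Theta(n\log N)$ with absolute constants.*

**Remark 2.** Let $\sigma$ be analytic and $m\ge m_0$. Draw each $(W_l,b_l)$ from a density and freeze it, in the manner of Barboni et al. (2022). By Lemma 1(b), Assumption 2 almost surely holds for all values of the trained parameters. Our proofs need to choose and vary only $V_l$, $a$ and $\beta$. Theorems 1 and 2 therefore hold almost surely for this model, with regularity reduced to Assumption 1.

**Remark 3.** A local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow (Absil & Kurdyka, 2006). For analytic $\sigma$, gradient flow started sufficiently near $\theta^*$ thus never reaches a risk below $\ell_0$.

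**Remark 4.** Adding noise of small size $\delta$ to the pixels makes all patches distinct, so Remark 1 applies. This changes little quantitatively. The networks in a small fixed $C^2$ neighborhood of $\theta^*$ are uniformly Lipschitz near the training images. Their risk on the noisy data is therefore at least $\ell_0-O(\delta)$, however many hidden channels the perturbation uses.

## 5 An Example of Spurious Local Minima at Every Depth

Assumption 1 concerns the features, and it cannot be replaced by the same condition on the inputs. For $\alpha,\alpha'\in\{0,1\}$, let $x^{\alpha\alpha'}$ have the values $\alpha e_1$, $\alpha'e_1$ and $e_1$ at the locations $(0,0)$, $(3,0)$ and $(0,3)$, and zero elsewhere. Give it the label $-1$ if $\alpha=\alpha'$ and $+1$ otherwise. For $n\ge9$, all translates of these four images are distinct.

**Theorem 4.** *Use circular padding and an analytic non-polynomial activation. For all $n\ge9$, $L\ge4$, $c\ge1$ and $m\ge m_0$, this dataset has a local minimum that satisfies Assumption 2 and has risk $\ell_0>0=\inf R$.*

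At this minimum the first block erases the input. Weight sharing forces a perturbation to restore both pixels in the same way, and the later blocks combine them with the wrong sign.

## 6 Conclusion

Limited receptive fields create regular spurious local minima that wide hidden layers do not remove, and sufficient depth removes all of them. For circular padding, in the first regime of Theorem 3, the required depth is $(\frac12+o(1))\,n\log_2N$.

The lower bound is a worst-case result. Its minima are not strict, and we do not claim that a barrier separates them from the global minimum. We leave open the threshold for zero padding, the threshold when $c$ is large compared with $N$, and the effect of pooling or several outputs.

## References

P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55, 2006.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

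Anonymous. Spurious local minima provably exist for deep convolutional neural networks. Manuscript under double-blind review.

R. Barboni, G. Peyré, and F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. *NeurIPS*, 2022.

J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.

R. Bryant and L. Hsu. Rigidity of integral curves of rank 2 distributions. *Inventiones Mathematicae*, 114, 1993.

S. Du, J. Lee, Y. Tian, B. Póczos, and A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. *ICML*, 2018.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.

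K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

K. Kohn, T. Merkh, G. Montúfar, and M. Trager. Geometry of linear convolutional networks. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.

E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory A*, 73, 1996.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

Q. Li, T. Lin, and Z. Shen. On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047, 2022.

Y. Lu, C. Ma, Y. Lu, J. Lu, and L. Ying. A mean field analysis of deep ResNet and beyond. *ICML*, 2020.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. *ICML*, 2018.

Q. Nguyen, M. C. Mukkamala, and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. *ICLR*, 2019.

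A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A Missing Proofs

### A.1 Proof of Lemma 1

Put $s=9c$ and $\psi_{w,b}(z)=\sigma(w\cdot z+b)$. Let $\mu$ be a nonzero linear combination of evaluations of partial derivatives at points of $Z$. We allow order at most one for ReLU and at most two for analytic $\sigma$. We claim that $\mu(\psi_{w,b})\ne0$ for some $(w,b)$ such that $\psi_{w,b}$ is smooth near $Z$.

For ReLU, write $\mu(\psi)=\sum_z(\gamma_z\psi(z)+\eta_z\cdot\nabla\psi(z))$. Choose $w$ so that the numbers $w\cdot z$ are distinct and $\eta_z\cdot w\ne0$ whenever $\eta_z\ne0$. At $b=-w\cdot z$, the function $b\mapsto\mu(\psi_{w,b})$ jumps by $\eta_z\cdot w$ and changes slope by $\gamma_z$. It is therefore nonzero somewhere away from these points.

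For analytic $\sigma$, suppose $\mu(\psi_{w,b})$ vanishes identically. Differentiating $\mu(\psi_{\lambda w,b})$ $j$ times at $\lambda=0$ gives
$$\sigma^{(j)}(b)\,\mu\big(z\mapsto(w\cdot z)^j\big)=0 .$$
No derivative of $\sigma$ vanishes identically. So $\mu$ annihilates all powers of linear forms, and hence all polynomials. Hermite interpolation gives $\mu=0$, a contradiction.

**(a)** By the claim, the vectors of derivatives of the functions $\psi_{w,b}$ on $Z$ span the whole space of such data. Its dimension is at most $K(s+1)^2$. Use a basis as hidden channels, and choose the remaining channels to be smooth near $Z$. For ReLU, the second derivatives vanish automatically. For analytic $\sigma$, the minor corresponding to this basis is a nonzero analytic function of $(W,b)$, so it is nonzero almost everywhere.

**(b)** Fix $K'\le K$. Let $X$ be the set of pairs $\xi=(Z,\mu)$, where $Z$ is a list of $K'$ distinct points and $\mu\ne0$ has order at most one. It is an open subset of $\mathbb R^{K'(2s+1)}$. The function $F(\xi;w,b)=\mu(\psi_{w,b})$ is analytic, and $F(\xi;\cdot)\not\equiv0$ for every $\xi$.

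Suppose $(W,b)$ is not full on some set of size $K'$. Then some $\xi$ satisfies $F(\xi;w_j,b_j)=0$ for all rows $j\in[m]$. Each zero has finite order. So for each $j$, some partial derivative $\partial^{\alpha_j}_{w,b}F$ vanishes at $(\xi;w_j,b_j)$ and has nonzero gradient in $(w,b)$ there.

For fixed $\alpha_1,\dots,\alpha_m$, these conditions define a submanifold of codimension $m$ in $X\times\mathbb R^{m(s+1)}$, because the $m$ gradients involve different rows. Since $m>\dim X$, its projection to $\mathbb R^{m(s+1)}$ has measure zero. There are only countably many choices of $K'$ and the $\alpha_j$. $\square$

### A.2 Proof of Lemma 2

Using Lemma 1, choose $f_1,\dots,f_{L-1}$ in turn so that $f_l$ is injective on $Z_l$. Then $h_i^l(p)$ determines $h_i^{l-1}[p]$. Hence $h_i^{L-1}[0]$ determines $x_i$ within distance $L$ of $0$, and these $N$ patches are distinct.

Choose $f_L$ to send them to $y_ie_1$, and read out $\lambda$ times the first channel at location $0$. This gives $\hat y_i=\lambda y_i$. Take $\lambda=1$ for squared loss and $\lambda\to\infty$ for cross-entropy. $\square$

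### A.3 Proof of Lemma 3

Let $S$ be a nonempty set of pairs. We choose $(q_l,z_l)$ in the order $l=L,L-1,\dots,1$. A member of $S$ is *alive* if it meets all conditions chosen so far.

**Circular padding.** Once $q_l$ is chosen, let $z_l$ be a least frequent value among the patches $h_i^{l-1}[p+q_l]$ of the alive pairs. At least one pair stays alive. Unless all these patches agree, the number of alive pairs is at least halved.

Put $D=\lfloor n/2\rfloor$. Suppose two pairs $(i,p)$ and $(i',p')$ are alive after step $l$, where $l>D$. The maps $h_i^{l-D-1}(p+\cdot)$ and $h_{i'}^{l-D-1}(p'+\cdot)$ differ at some offset $q$. Otherwise, since blocks commute with translations, the same translates would agree at layer $L$, contrary to Assumption 1.

Use the next $D$ steps to move to $q_{l-D}\equiv q\pmod n$. The two pairs cannot both survive these steps, so the number of alive pairs is at least halved. After at most $\lfloor\log_2|S|\rfloor$ such rounds, one pair remains. There are enough layers because $|S|\le Nn^2$ and $L\ge L_0$. In the remaining steps, keep $q_l$ fixed and use the patches of that pair.

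**Zero padding.** Fix $(i_0,p_0)\in S$. In the first $2(n-1)$ moves, take $p_0+q_l$ through the grid to $(1,1)$ and then to $(n,n)$. During this stage, including step $L$, let $z_l$ be the patch of $(i_0,p_0)$.

An alive pair $(i,p)$ must have stayed in the grid. This forces both $p\ge p_0$ and $p\le p_0$ coordinatewise. So at most $N$ pairs are alive, all with $p=p_0$.

Now run the same rounds inside the grid with $D=n-1$. By Assumption 1, different samples have different feature maps at every layer, so each round again halves the number of alive pairs. $\square$

### A.4 Proof of Lemma 4

Suppose some $u_i\ne0$. Put $\tilde a=a$ if $a\ne0$, and otherwise let $\tilde a$ be any nonzero readout. Choose a channel $t$ for which
$$S=\{(i,p):u_i\tilde a_t(p)\ne0\}$$
is nonempty, and a test $(q_l,z_l)$ that splits $S$.

By Assumption 2, there is an affine family $\theta(\varepsilon)$, $\varepsilon\in\mathbb R^L$, with $\theta(0)=\theta$, that changes only the matrices $V_l$ and has the following effects.

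- It adds $\varepsilon_1e_t$ to $f_1(z_1)$.
- For $l\ge2$, it adds the linear map $v\mapsto\varepsilon_l\,v(q_{l-1}-q_l)$ to $Df_l(z_l)$.
- It leaves all other values and first derivatives on the sets $Z_l$ unchanged.

Put $\theta'=\theta(0,\varepsilon_2,\dots,\varepsilon_L)$. All feature maps at $\theta'$ equal those at $\theta$. For small $\varepsilon$, the point $\theta'$ is therefore also a local minimum. Define
$$\Phi(\varepsilon)=\sum_{i,p}u_i\langle\tilde a(p),h_i^L(p)\rangle,$$
with the $u_i$ held at their values at $\theta$.

We claim that $\partial\Phi/\partial\varepsilon_1=0$ at $\theta'$ for all small $\varepsilon_2,\dots,\varepsilon_L$. If $a\ne0$, this derivative equals $N\,\partial R/\partial\varepsilon_1$, which vanishes at a local minimum. If $a=0$, the outputs do not depend on $\varepsilon$, so $\theta(\varepsilon)$ is a local minimum for every small $\varepsilon$. Stationarity of the readout in the direction $\tilde a$ then gives $\Phi\equiv0$ near $0$.

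At $\theta'$, the derivatives $\delta_i^l=\partial h_i^l/\partial\varepsilon_1$ satisfy $\delta_i^1(p)=\mathbf 1\{x_i[p]=z_1\}\,e_t$ and, for $l\ge2$,
$$\delta_i^l(p)=Df_l(h_i^{l-1}[p])\,\delta_i^{l-1}[p]+\varepsilon_l\,\mathbf 1\{h_i^{l-1}[p]=z_l\}\,\delta_i^{l-1}(p+q_{l-1}-q_l).$$
Here $f_l$ is the block at $\theta$, and for zero padding $\delta_i^l$ is zero outside the grid.

Thus $\partial\Phi/\partial\varepsilon_1$ is a polynomial in $\varepsilon_2,\dots,\varepsilon_L$. It vanishes near zero, so all its coefficients vanish. The coefficient of $\varepsilon_2\cdots\varepsilon_L$ comes from taking the second term at every layer, and equals
$$\sum_{(i,p)\text{ passes the test}}u_i\tilde a_t(p).$$
Exactly one term of this sum is nonzero, a contradiction. $\square$

### A.5 Proof of Lemma 5

At $\theta^*$ we have $g^l=x$ for every $l$. So $Z_l=Z$, and Assumption 2 holds. Location $0$ is always blank, so the output is zero.

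All marks lie in the columns $0,\dots,B$, where $B=3k+12$, and only the anchor lies in column $B$. Since $n\ge2B+1$, the anchor is the only mark followed by $B$ blank columns.

If $x_i(p+\cdot)=x_{i'}(p'+\cdot)$, the anchors must therefore coincide. This gives $p=p'$, and then $i=i'$. As $h_i^L$ is a fixed translate of $x_i$, Assumption 1 holds. $\square$

### A.6 Proof of Lemma 6

Put $E^l(p)=g^l(p)-\varphi_l(x(p))$, so that $E^0=0$ and
$$E^l(p)=f_l\big(\varphi_{l-1}(x\langle p\rangle)+E^{l-1}\langle p\rangle\big)-\varphi_l(x(p)).$$
Both $\varphi_{l-1}(x\langle p\rangle)$ and $g^{l-1}\langle p\rangle$ tend to $x\langle p\rangle$, where $D^2f_l^*$ vanishes. Hence $D^2f_l=o(1)$ on the segment between them. Taylor's formula gives
$$E^l(p)=d_l(x\langle p\rangle)+J_l(x\langle p\rangle)\,E^{l-1}\langle p\rangle+o(\|E^{l-1}\|^2).$$
By induction, $E^l=O(\rho)$ for $l<L$. Subtracting (5), a second induction gives $E^l-r^l=o(\rho^2)$ for all $l\le L$. Applying the readout gives (6). $\square$

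### A.7 Proof of Lemma 7

Expanding (5) writes $r^L(p)$ as a finite sum of terms
$$J_L(x\langle p_L\rangle)\cdots J_{j+1}(x\langle p_{j+1}\rangle)\,d_j(x\langle p_j\rangle),\qquad p_L=p,\quad p_{l-1}\in p_l+Q,$$
where each $J_l$ is restricted to the entry $p_{l-1}-p_l$. Such a term depends on $x$ only through the squares $p_l+Q$. We show that these squares miss at least one bit.

Suppose $P_\nu\in p_l+Q$ and $P_{\nu'}\in p_{l'}+Q$, where $\nu\ne\nu'$ lie in $[k]$ and $l'\le l$. Then $P_{\nu'}-P_\nu$ is congruent modulo $n$ to an integer vector with both coordinates in $[-2,\ 2(l-l')+2]$.

One coordinate of $P_{\nu'}-P_\nu$ equals $-3|\nu-\nu'|\le-3$. Any integer that is congruent to it and is at least $-2$ is at least $n-3(k-1)$. Hence
$$l-l'>\tfrac12(n-3k).$$
Meeting all $k$ bits would thus require $L-1>\frac12(k-1)(n-3k)$, contrary to (3).

So each term is independent of some bit. The same is true of $\beta$ and of each $\varphi_L(x(p))$. Flipping that bit permutes the dataset, preserves the term and reverses the label. Each main term of (6) therefore contributes zero to $\sum_iy_i\hat y_i$, and only the remainder $o(\rho^2)$ is left. $\square$

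### A.8 Proof of Lemma 8

Fix $j\in[L-1]$, a channel $t$, and a window $z$ with a symbol $\omega$ at an entry $q\ne0$. Take the target $\omega$ at $(2,2)+q$. Take a probe with symbol $(j+1,t)$, placed at $(0,1)$ if the first coordinate of $q$ is positive and at $(1,0)$ otherwise. These two marks are at distance at least $3$.

Consider the four training images with blank bits, with or without this probe and this target. For a function $F$ of the image, put
$$\Delta F=F(\text{both})-F(\text{probe only})-F(\text{target only})+F(\text{neither}).$$
We claim that
$$\Delta\hat y=\sum_{l\le j}d_l(z)_t+o(\rho).\tag{7}$$

No window contains both marks. So $\Delta$ annihilates the terms $\beta$, $\varphi_L(x(p))$ and $d_L(x\langle p\rangle)$ in (6), and we may set $d_L=0$ in (5).

What remains is linear in $(d_l)_{l<L}$, with coefficients that are polynomials in $a$ and the $J_l$. Replacing $a$ by $a^*$ and $J_l$ by $Df_l^*$ changes it by $o(\rho)$. After this replacement, we need the first channel of $r^L(0)$. By (4), the recursion (5) at a location $p$ involves only $p$ and $p+(2,2)$.

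- The window at $(6,6)$ is blank, so $r^l(6,6)=0$ for all $l$.
- The window at $(4,4)$ is blank or has the target at its corner. Its defects vanish, so $r^l(4,4)=0$ for all $l$.
- The window at $(2,2)$ equals $z$ if the target is present, and is blank otherwise. So $r^j(2,2)=\mathbf 1\{\text{target}\}\sum_{l\le j}d_l(z)$.
- The window at $0$ contains the probe if it is present, and no other mark. So
$$r^L(0)=\sum_{l<L}d_l(x\langle0\rangle)+\mathbf 1\{\text{probe}\}\,r^j_t(2,2)\,e_1 .$$

The sum in the last line does not depend on the target. Applying $\Delta$ proves (7).

If $\rho=0$, the lemma is trivial. Otherwise $\rho=|d_j(z)_t|$ for some $j,z,t$ as above. One of the partial sums $\sum_{l\le j}d_l(z)_t$ and $\sum_{l\le j-1}d_l(z)_t$ then has absolute value at least $\rho/2$. By (7), one of the corresponding four outputs has absolute value at least $\rho/8-o(\rho)\ge\rho/9$. $\square$

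### A.9 Proof of Theorem 3

Theorem 1 gives $L^*\le1+\frac n2\log_2(Nn^2)$, which is the required upper bound in both regimes. For the lower bound, put
$$k=\Big\lfloor\log_2\frac{N}{27c^2n^4}\Big\rfloor,\qquad L=\big\lfloor\tfrac12(k-1)(n-3k)\big\rfloor .$$
In both regimes we eventually have $k\ge3$ and $n\ge6k+25$. Then $n/2\le L\le n^2$, so (3) holds and $27L^2c^22^k\le N$. Theorem 2 gives $L^*>L$.

In the first regime, $k=(1-o(1))\log_2N$ and $k=o(n)$. In the second, $k\ge\frac15\log_2N-6$ and $n-3k\ge4n/7$. Both lower bounds follow. $\square$

### A.10 Proof of Theorem 4

Let $T$ shift a feature map by one column to the right. By Lemma 1(a), we can choose full blocks as follows.

- The block $f_1$ vanishes on all input patches.
- For $2\le l<L$, $f_l(0)=0$. The linearization of block $l$ at zero is $I+T$ for $l=2$, is $T^{-1}-I+T$ for $l=3$, and is $I$ otherwise.
- The block $f_L$ agrees to second order at zero with $z\mapsto\|z_{\rm centre}\|^2e_1$.

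Set $a(p)=e_1$ for all $p$, and $\beta=0$. All outputs are zero, so the risk is $\ell_0$. Lemma 2 gives $\inf R=0$.

Let $F$ be the map from $h^1$ to the output. The linearizations of blocks $2,\dots,L-1$ compose to $T^{-1}(I+T^3)$, and $Df_L(0)=0$. At the chosen parameter we therefore have
$$D^2F(0)[v,v']=2\,\langle(I+T^3)v,\ (I+T^3)v'\rangle .$$

Now consider a nearby parameter. No patch contains two marks, so the first feature map of $x^{\alpha\alpha'}$ has the form $\bar h+\alpha v+\alpha'T^3v$. Here $v$ is supported in the $3\times3$ square around $0$, and both $\bar h$ and $v$ tend to zero with the perturbation.

Since $n\ge9$, the maps $v$, $T^3v$ and $T^6v$ have disjoint supports. For small perturbations it follows that
$$-\sum_iy_i\hat y_i=\int_0^1\!\!\int_0^1D^2F(\bar h+\alpha v+\alpha'T^3v)[v,T^3v]\,d\alpha\,d\alpha'=(2+o(1))\,\|v\|^2\ge0 .$$
By (2), the risk is at least $\ell_0$ in a neighborhood of the chosen parameter. $\square$
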